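# The optimal design sensitivity for the average treatment effect under bounded selection on unobservables

Claude

*Autonomous unpublished manuscript*

## Abstract

Yadlowsky, Namkoong, Basu, Duchi and Tian test for a positive average treatment effect under Rosenbaum's $\Gamma$-selection bias condition by bounding the two potential outcome means separately. They state that the design sensitivity $\tilde\Gamma$ of this test is optimal for Gaussian outcomes, and they leave binary and survival outcomes open. We show that the Gaussian statement is false and determine how much can be gained. With no covariates or finitely valued ones, the optimal design sensitivity lies between $\tilde\Gamma$ and $\tilde\Gamma^2$, and the upper limit cannot be lowered.

For Gaussian outcomes with common variance, standardized effect $\delta$, equal allocation and no covariates, we find the optimum exactly. As $\delta\to\infty$ it is asymptotic to $2\pi\delta^2\exp(\delta^2-2)$, whereas $\tilde\Gamma\sim\sqrt{2\pi}\,\delta^3\exp(\delta^2/2)$. If a continuous covariate is added and the test must be uniformly valid without smoothness assumptions, the optimum is asymptotic to $\exp(\delta^2)$. An explicit inverse probability weighted test achieves this value. Finally, the separate bounds are optimal for nondegenerate binary outcomes exactly when the conditional odds ratio is constant. For arms sharing a log-concave shape, they are optimal exactly when that shape is uniform.

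## 1 Introduction

Let $Z\in\{0,1\}$ be a treatment, let $Y(1),Y(0)$ be real potential outcomes, and let $X\in\mathcal X$ be observed covariates. From $n$ independent copies of $(X,Z,Y)$, where $Y=Y(Z)$, we want to decide whether the average treatment effect (ATE)
$$\tau=\mathbb E[Y(1)-Y(0)]$$
is positive. Treatment may depend on an unobserved variable $U$, so we assume only that
$$\{Y(1),Y(0)\}\perp\!\!\!\perp Z\mid X,U. \tag{1.1}$$

### 1.1 The selection bias condition

Following Rosenbaum [10], a law $P$ has *$\Gamma$-selection bias* if, for almost all $x,u,u'$,
$$\frac1\Gamma\le\frac{P(Z=1\mid x,u)\,P(Z=0\mid x,u')}{P(Z=0\mid x,u)\,P(Z=1\mid x,u')}\le\Gamma. \tag{1.2}$$
Under (1.1) and (1.2), Yadlowsky et al. [13] bound $\mathbb E[Y(1)]$ from below and $\mathbb E[Y(0)]$ from above. They estimate the difference $\tau^-_\Gamma$ of these bounds at the $\sqrt n$ rate, and reject $\tau\le0$ when the estimate is significantly positive.

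### 1.2 Goal: The largest design sensitivity

Write $e_z(x)=P(Z=z\mid X=x)$. Let $H_0(\Gamma,M)$ consist of the laws satisfying (1.1), (1.2), $\tau\le0$, $\mathbb EY^2\le M$ and $e_0,e_1\ge1/M$. When $\mathcal X$ is finite, we also require $P(X=x)\ge1/M$ for each $x$. Fix $\alpha\in(0,1)$. A sequence of tests $t_n$ is *valid at $\Gamma$* if
$$\limsup_{n\to\infty}\ \sup_{P\in H_0(\Gamma,M)}P(t_n=1)\le\alpha\quad\text{for every }M. \tag{1.3}$$

An alternative matters only through the law $Q$ of $(X,Z,Y)$. We assume throughout that $Q$ meets the moment and positivity conditions above for some $M$. A family of tests has *design sensitivity* $\Gamma_0$ against $Q$ if its power tends to one for $\Gamma<\Gamma_0$ and to zero for $\Gamma>\Gamma_0$ [11].

Under the regularity conditions of [13], the test proposed there has design sensitivity
$$\tilde\Gamma=\inf\{\Gamma\ge1:\tau^-_\Gamma\le0\}.$$
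We use this formula to define $\tilde\Gamma$ for every $Q$. Proposition 4.3 of [13] asserts that no test does better against a Gaussian alternative. That paper closes by asking whether similar guarantees hold for binary or survival outcomes.

We ask how far $\tilde\Gamma$ can be improved. Improvement is possible because one confounder must produce the bias in both arms. For the Gaussian alternative with standardized effect $\delta$ and equal allocation, we obtain the following comparison.

| Test | Design sensitivity as $\delta\to\infty$ |
|---|---|
| The test of [13] | $\sim\sqrt{2\pi}\,\delta^3\exp(\delta^2/2)$ |
| Best valid test, no covariates (Theorem 3.1) | $\sim2\pi\delta^2\exp(\delta^2-2)$ |
| Best valid test, one continuous covariate, known propensity score, no smoothness (Theorem 4.2) | $\sim\exp(\delta^2)$ |

Theorem 2.2 shows that no alternative allows more than the square of $\tilde\Gamma$. The Gaussian alternative is therefore asymptotically a worst case for the test of [13] on the logarithmic scale.

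**Notation.** We use the signed outcomes $W(1)=Y(1)$, $W(0)=-Y(0)$ and $W=W(Z)$, so that $\tau=\mathbb E[W(0)+W(1)]$. Let $F_z=F_z(\cdot\mid x)$ be the distribution function of $W$ given $Z=z$ and $X=x$. We often suppress $x$. We write $t_+=\max(t,0)$ and $t_-=\max(-t,0)$. The variable $N$ is standard normal, with density $\phi$, distribution function $\Phi$ and tail $\bar\Phi=1-\Phi$. All sample spaces are standard Borel.

### 1.3 Related Work

Sensitivity analysis goes back to Cornfield et al. [2]. Design sensitivity was introduced by Rosenbaum [11], and Huang, Soriano and Pimentel [7] compute it for weighting estimators. Fogarty [6] tests hypotheses about average effects in matched studies. The threshold form of the worst-case weights for a single mean appears in Aronow and Lee [1].

A later version of [13] notes that its ATE bound may be conservative for asymmetric outcomes, but keeps the Gaussian optimality claim. Qi and Xiong [9] study the failure of separately sharp bounds to combine in a different model.

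The closest work concerns Tan's marginal sensitivity model [12]. Zhao, Small and Bhattacharya [14] show that (1.2) lies between the marginal models with parameters $\sqrt\Gamma$ and $\Gamma$. Dorn and Guo [4] show that, in the marginal model, one confounder attains the worst case in both arms. Our Proposition 2.1 adapts this idea to asymmetric limits and serves only as a tool. The upper inequality in Theorem 2.2 also follows by combining [4] and [14]. Our contributions are the sharpness of that inequality, the equality cases, and the results of Sections 3 and 4.

The test in Section 4.2 uses the variational formula for relative entropy [3]. Dual formulas of this kind are used for divergence-based sensitivity models by Jin, Ren and Zhou [8]. Dorn, Guo and Kallus [5] use duality to keep bounds valid under misspecified outcome models. Here we bound the *sum* of the two directed divergences, which links the arms. The random labelling of small covariate cells in Appendix C is a standard device; see Robins and Ritov [15].

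### 1.4 Outline

Section 2 identifies the optimal design sensitivity and compares it with $\tilde\Gamma$. Section 3 solves the Gaussian case without covariates, and Section 4 treats continuous covariates. Section 5 gives numerical values. Proofs are in the appendices.

## 2 The optimal design sensitivity

### 2.1 One confounder for both arms

Let $F$ be a distribution with finite mean. Let $\theta$ be the unique solution of
$$\mathbb E_F[(W-\theta)_+-\Gamma(W-\theta)_-]=0.$$
For $a\in[0,1]$, put
$$s(a)=1+(\Gamma-1)a,\qquad \vartheta(a)=\frac1{s(a)}\left(\Gamma\int_0^aF^{-1}(v)\,dv+\int_a^1F^{-1}(v)\,dv\right),$$
and let $\nu=s(F(\theta))$.

We write $\theta_z,\nu_z,\vartheta_z$ when $F=F_z(\cdot\mid x)$. Apart from the sign of $\theta_0$, the functions $\theta_z$ and $\nu_z$ are the nuisance parameters of [13], whose bound is
$$\tau^-_\Gamma=\mathbb EW+\mathbb E[e_1\theta_0+e_0\theta_1]. \tag{2.1}$$

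**Lemma 2.1.** *If $W\sim F$, $\mathbb EL=1$ and $1/s(a)\le L\le\Gamma/s(a)$, then $\mathbb E[WL]\ge\vartheta(a)$. Moreover,*
$$\vartheta(a)-\theta=\frac{\Gamma-1}{s(a)}\int_{F(\theta)}^a\big(F^{-1}(v)-\theta\big)\,dv\ \ge0. \tag{2.2}$$

Thus (2.1) minimizes $\vartheta_0(a_0)$ and $\vartheta_1(a_1)$ separately. A common confounder restricts $(a_0,a_1)$ to the curve
$$\mathcal C_\Gamma=\{(a_0,a_1)\in[0,1]^2:(1-a_0)(1-a_1)=\Gamma a_0a_1\}.$$
For $\Gamma>1$, the equation of this curve can also be written $s(a_0)s(a_1)=\Gamma$.

**Proposition 2.1.** *Among laws that satisfy (1.1) and (1.2) and have observed law $Q$, the minimum of $\tau$ is attained and equals*
$$\tau^*_\Gamma=\mathbb EW+\mathbb E\Big[\min_{(a_0,a_1)\in\mathcal C_\Gamma}\{e_1\vartheta_0(a_0)+e_0\vartheta_1(a_1)\}\Big]. \tag{2.3}$$
*Both $\tau^*_\Gamma$ and $\tau^-_\Gamma$ are continuous and nonincreasing in $\Gamma$.*

Define $\Gamma^*=\inf\{\Gamma\ge1:\tau^*_\Gamma\le0\}$. When $\mathcal X$ is finite, let $\hat\tau^*_\Gamma$ be (2.3) evaluated at the empirical law, or zero if some cell $(x,z)$ is empty.

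**Theorem 2.1.** *If $\Gamma>\Gamma^*$, every test valid at $\Gamma$ has limiting power at most $\alpha$ against $Q$. If $\mathcal X$ is finite, which includes the case of no covariates, the tests $1\{\hat\tau^*_\Gamma>n^{-1/5}\}$ are valid and have design sensitivity $\Gamma^*$.*

### 2.2 The largest possible improvement

**Theorem 2.2.** *For every $Q$,*
$$\tilde\Gamma\le\Gamma^*\le\tilde\Gamma^2.$$
*For every $G>1$, the supremum of $\Gamma^*$ over alternatives with $\tilde\Gamma=G$ equals $G^2$. This remains true among alternatives with no covariates, equal allocation and $Y(0)\overset d=1-Y(1)$.*

The last class is one to which the remark after Proposition 4.3 of [13] extends the optimality claim.

### 2.3 Binary and survival outcomes

**Theorem 2.3.** *Suppose $1<\tilde\Gamma<\infty$, and evaluate $\theta_z$ and $\nu_z$ at $\Gamma=\tilde\Gamma$.*

*(a) Suppose that, almost surely, neither $F_z$ has an atom at $\theta_z$. Then $\Gamma^*=\tilde\Gamma$ if and only if $\nu_0(X)\nu_1(X)=\tilde\Gamma$ almost surely.*

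*(b) Let $Y$ be binary, with $p_z(x)=Q(Y=1\mid Z=z,X=x)\in(0,1)$. Then $\Gamma^*=\tilde\Gamma$ if and only if the odds ratio $p_1(1-p_0)/\{p_0(1-p_1)\}$ is almost surely constant. In that case both equal this constant.*

*(c) Let $Y=m_Z(X)+\sigma_Z(X)\xi$, where $\sigma_z>0$ and $\xi$ is independent of $(X,Z)$ with a log-concave density. Then $\Gamma^*=\tilde\Gamma$ if and only if $\xi$ is uniform on an interval.*

Part (c) gives $\Gamma^*>\tilde\Gamma$ for Gaussian, logistic and Laplace errors. It does the same for uncensored exponential survival times, and for Weibull proportional hazards models with shape at least one.

## 3 Gaussian outcomes with no observed covariates

Let $Q_{\delta,p}$ be the alternative with
$$Y(1)\sim N(\delta/2,1),\qquad Y(0)\sim N(-\delta/2,1),$$
and an independent $Z\sim\text{Bernoulli}(p)$, where $\delta>0$ and $0<p<1$. Then $W\sim N(\delta/2,1)$ in both arms, so (2.1) vanishes when $\theta_z=-\delta/2$. Hence, for every $p$,
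$$\tilde\Gamma=\frac{\mathbb E(N+\delta)_+}{\mathbb E(N+\delta)_-}=1+\frac{\delta}{\phi(\delta)-\delta\bar\Phi(\delta)}\sim\sqrt{2\pi}\,\delta^3\exp(\delta^2/2). \tag{3.1}$$

**Theorem 3.1.** *Under $Q_{\delta,p}$ we have $\Gamma^*>\tilde\Gamma$ for all $\delta$ and $p$. If $p=1/2$, then*
$$\Gamma^*=\left(\frac{\Phi(r)}{\bar\Phi(r)}\right)^2,\qquad\text{where } r>0\text{ solves }\ \frac{\phi(r)}{\bar\Phi(r)}-\frac{\phi(r)}{\Phi(r)}=\delta, \tag{3.2}$$
*and $\Gamma^*\sim2\pi\delta^2\exp(\delta^2-2)$ as $\delta\to\infty$. For every fixed $p$,*
$$\lim_{\delta\to\infty}\frac{\log\Gamma^*}{\log\tilde\Gamma}=\frac1{p^2+(1-p)^2}. \tag{3.3}$$

Theorems 2.1 and 3.1 contradict Proposition 4.3 of [13]. Take $\tilde\Gamma<\Gamma<\Gamma^*$. The size of the test in Theorem 2.1 tends to zero uniformly under fixed moment and overlap bounds, while its power tends to one.

The error in [13] is in the proof of its Claim 7. The confounder there is the indicator that $Y(1)$ exceeds the worst-case threshold, and it is given probability $\sqrt\Gamma/(1+\sqrt\Gamma)$ among the treated. The observed law already fixes this probability, and at $\Gamma=\tilde\Gamma$ it equals $\Phi(\delta)$. For $\delta=1$, the two numbers are $0.783$ and $0.841$.

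## 4 Design sensitivity with continuous covariates

With continuous covariates, (2.3) involves entire conditional distributions, which need not be estimable at any rate. We give two tests that avoid estimating them, and then a limit on all tests.

### 4.1 An improvement using the same nuisance parameters

**Proposition 4.1.** *Let $\Gamma>1$, and suppose each $F_z(\cdot\mid x)$ has a density bounded by $R$. Then*
$$\tau^*_\Gamma\ge\tau^-_\Gamma+c_\Gamma,\qquad c_\Gamma=\frac{1}{2R(\Gamma-1)}\,\mathbb E\left[e_0e_1\log^2\frac{\Gamma}{\nu_0\nu_1}\right].$$

Suppose that $R$ is known and that Assumptions 4 and 5 of [13] hold for both arms. These assumptions supply cross-fitted estimates of $e_z$ and $\nu_z$ with $L^2$ error $O_P(n^{-1/4})$, which we clip to $[0,1]$ and $[1,\Gamma]$. The integrand of $c_\Gamma$ is Lipschitz on these ranges, so its plug-in average satisfies $\hat c_\Gamma-c_\Gamma=O_P(n^{-1/4})$. Corollary 4.1 of [13] supplies an estimator with $\hat\tau^-_\Gamma-\tau^-_\Gamma=O_P(n^{-1/2})$.

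The test $1\{\hat\tau^-_\Gamma+\hat c_\Gamma>n^{-1/5}\}$ therefore controls the level pointwise, as the test of [13] does. It is consistent whenever $\tau^-_\Gamma+c_\Gamma>0$, and this quantity is continuous in $\Gamma$. So it remains consistent on an interval beyond $\tilde\Gamma$ unless $\nu_0\nu_1=\tilde\Gamma$ almost surely. By Theorem 2.3, this gives a strict improvement against Gaussian alternatives at every effect size.

### 4.2 A test that needs no outcome model for validity

Fix $\Gamma>1$ and set
$$J_\Gamma=\frac{\sqrt\Gamma-1}{\sqrt\Gamma+1}\log\Gamma,\qquad g(t)=\begin{cases}\exp(t)-1,&t\le\log\Gamma,\\ \Gamma(1+t-\log\Gamma)-1,&t>\log\Gamma.\end{cases}$$
For bounded functions $b_0,b_1$ and $\eta>0$ of the covariates, define
$$T=W+e_1b_0+e_0b_1-\eta J_\Gamma-\frac{\eta}{e_Z}\,g\!\left(\frac{e_{1-Z}\,(b_Z-W)}{\eta}\right). \tag{4.1}$$
Let $\bar T_n$ be its sample mean.

**Theorem 4.1.** *(a) Under (1.1) and (1.2), $\mathbb ET\le\tau$ for every choice of $b_0,b_1,\eta$. If the propensity score is known, the test $1\{\bar T_n>n^{-1/5}\}$ satisfies (1.3) over the null laws having that propensity score.*

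*(b) Suppose that under $Q$ we have $F_z(\cdot\mid x)=N(m_z(x),\sigma_z^2(x))$, with $m_z$, $\sigma_z$ and $1/\sigma_z$ bounded and $\tau_Q=\mathbb E[m_0+m_1]>0$. Choose*
$$v=e_1^2\sigma_0^2+e_0^2\sigma_1^2,\qquad\eta=\sqrt{\frac{v}{2J_\Gamma}},\qquad b_z=m_z-\frac{e_{1-z}\sigma_z^2}{2\eta}.$$
*Then $\mathbb ET>0$, and the power tends to one, whenever $J_\Gamma<\tau_Q^2/\{2(\mathbb E\sqrt v)^2\}$.*

The propensity score may instead be fitted on an independent sample, with values bounded away from zero and one and $L^2$ error $O_P(n^{-1/4})$. Since $T$ is Lipschitz in $e_1$ with constant $O(1+|W|)$, its mean then changes by $O_P(n^{-1/4})$. The test keeps its level pointwise.

### 4.3 A matching limit on all tests

Let the alternative be $Q_{\delta,1/2}$ together with an independent covariate $X$ that is uniform on $[0,1]$. Restrict $H_0(\Gamma,M)$ to laws under which $X$ is uniform, $e_1\equiv1/2$, and the conditional densities of $Y$ given $(X,Z)$ are at most $M$. No smoothness in $x$ is imposed.

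Let $\Gamma^\dagger$ be the supremum of those $\Gamma$ for which some test satisfies (1.3) over these classes and has power tending to one.

**Theorem 4.2.** *For every $\delta>0$,*
$$\delta<\sqrt{\log\Gamma^\dagger}\le\delta+9\phi(\delta/2).$$
*In particular, $\Gamma^\dagger\sim\exp(\delta^2)$ as $\delta\to\infty$. The test of Theorem 4.1 is consistent for $1<\Gamma\le\exp(\delta^2)$. If $\sqrt{\log\Gamma}>\delta+9\phi(\delta/2)$, every valid test has limiting power at most $\alpha$.*

Protection against arbitrary dependence on $X$ therefore costs a factor $\Gamma^*/\Gamma^\dagger\sim2\pi\exp(-2)\,\delta^2$. The exponent is still twice that of $\tilde\Gamma$.

## 5 Numerical illustration

Table 1 evaluates (3.1) and (3.2). Its last row is the root of $J_\Gamma=\delta^2$, which is the value guaranteed for the test of Theorem 4.1.

**Table 1.** Gaussian alternative with equal allocation.

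| $\delta$ | 0.5 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\tilde\Gamma$ | 3.53 | 13.0 | 237 | $7.9\times10^3$ | $5.6\times10^5$ |
| $\Gamma^*$ | 3.55 | 13.8 | 437 | $8.5\times10^4$ | $1.4\times10^8$ |
| Theorem 4.1 | 2.75 | 8.06 | 121 | $9.7\times10^3$ | $9.0\times10^6$ |

For moderate Gaussian effects the test of [13] loses little, and the guarantee of Theorem 4.1 overtakes it only near $\delta=3$. Skewed outcomes can give large losses at small $\Gamma$. By Theorem 2.2, an alternative with $\tilde\Gamma=2$ can have $\Gamma^*$ arbitrarily close to $4$.

## 6 Discussion

Bounding the two means separately lets each arm have its own worst confounder. Requiring a common one can raise the design sensitivity up to its square. The product $\nu_0\nu_1$, whose factors the procedure of [13] already estimates, shows whether a gain is available.

Our rejection threshold $n^{-1/5}$ suffices for design sensitivity, but it is not tuned for finite-sample power. We have not determined $\Gamma^\dagger$ exactly at fixed $\delta$, and we have not treated censored outcomes.

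## References

[1] P. M. Aronow and D. K. K. Lee. Interval estimation of population means under unknown but bounded probabilities of sample selection. *Biometrika*, 100, 2013.

[2] J. Cornfield et al. Smoking and lung cancer: recent evidence and a discussion of some questions. *Journal of the National Cancer Institute*, 22, 1959.

[3] M. D. Donsker and S. R. S. Varadhan. Asymptotic evaluation of certain Markov process expectations for large time, I. *Communications on Pure and Applied Mathematics*, 28, 1975.

[4] J. Dorn and K. Guo. Sharp sensitivity analysis for inverse propensity weighting via quantile balancing. *Journal of the American Statistical Association*, 118, 2023.

[5] J. Dorn, K. Guo and N. Kallus. Doubly-valid/doubly-sharp sensitivity analysis for causal inference with unmeasured confounding. *Journal of the American Statistical Association*, 120, 2025.

[6] C. B. Fogarty. Testing weak nulls in matched observational studies. arXiv:1908.07352.

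[7] M. Huang, D. Soriano and S. D. Pimentel. Design sensitivity and its implications for weighted observational studies. arXiv:2307.00093.

[8] Y. Jin, Z. Ren and Z. Zhou. Sensitivity analysis under the $f$-sensitivity models: a distributional robustness perspective. arXiv:2203.04373.

[9] Y. Qi and X. Xiong. The missing corner: when sharp causal bounds fail to compose. arXiv:2610.08197.

[10] P. R. Rosenbaum. *Observational Studies*. Springer, 2002.

[11] P. R. Rosenbaum. Design sensitivity in observational studies. *Biometrika*, 91, 2004.

[12] Z. Tan. A distributional approach for causal inference using propensity scores. *Journal of the American Statistical Association*, 101, 2006.

[13] S. Yadlowsky, H. Namkoong, S. Basu, J. Duchi and L. Tian. Bounds on the conditional and average treatment effect in the presence of unobserved confounders. arXiv:1808.09521. Numbering refers to the version with this title.

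[14] Q. Zhao, D. S. Small and B. B. Bhattacharya. Sensitivity analysis for inverse probability weighting estimators via the percentile bootstrap. *Journal of the Royal Statistical Society B*, 81, 2019.

[15] J. M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

## A Proofs for the optimal design sensitivity

### A.1 Proof of Lemma 2.1

If $a\in\{0,1\}$, then $L=1$ almost surely and $\vartheta(a)=\mathbb EW$. Otherwise let $t=F^{-1}(a)$. The limits on $L$ give
$$(W-t)L\ge\frac{(W-t)_+-\Gamma(W-t)_-}{s(a)}.$$
The right side has mean $\vartheta(a)-t$, which proves the first claim.

For the second claim, write
$$s(a)\big(\vartheta(a)-\theta\big)=\int_0^1(F^{-1}-\theta)+(\Gamma-1)\int_0^a(F^{-1}-\theta).$$
By the definition of $\theta$, this vanishes at $a=F(\theta)$. Subtracting that value gives the identity in (2.2). It is nonnegative because $F^{-1}(v)\le\theta$ exactly when $v\le F(\theta)$. ∎

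### A.2 Proof of Proposition 2.1

The formula is immediate for $\Gamma=1$, so let $\Gamma>1$.

*Lower bound.* Condition on $X=x$. By Bayes' rule, the density of the law of $U$ given $Z=0$ with respect to its law given $Z=1$ is
$$L_1(u)=\frac{e_1\,P(Z=0\mid x,u)}{e_0\,P(Z=1\mid x,u)}.$$
The reverse density is $L_0=1/L_1$. By (1.1),
$$\tau=\mathbb EW+\sum_{z}\mathbb E\Big[e_{1-z}\,\mathbb E[WL_z\mid X,Z=z]\Big]. \tag{A.1}$$

Since $L_1$ has mean one given $Z=1$, condition (1.2) places its essential infimum in $[1/\Gamma,1]$. Write this infimum as $1/s(a_1)$, and define $a_0$ by $s(a_0)s(a_1)=\Gamma$. Then $(a_0,a_1)\in\mathcal C_\Gamma$ and
$$1/s(a_z)\le L_z\le\Gamma/s(a_z),\qquad z=0,1. \tag{A.2}$$
Lemma 2.1 and (A.1) give $\tau\ge\tau^*_\Gamma$.

*Attainment.* The objective in (2.3) is measurable in $x$ and continuous on the compact set $\mathcal C_\Gamma$, so it has a measurable minimizer $(a_0(x),a_1(x))$. On $\mathcal C_\Gamma$,
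$$1-a_0=s(a_0)\,a_1,\qquad1-a_1=s(a_1)\,a_0. \tag{A.3}$$

Draw $(X,Z)$ from $Q$, and draw $U\in\{0,1\}$ with $P(U=1-z\mid X,Z=z)=a_z$. Given $(X,U)$, and independently of $Z$, set $W(z)=F_z^{-1}(V_z)$. Here $V_z$ is uniform on $(0,a_z)$ if $U=1-z$, and uniform on $(a_z,1)$ if $U=z$.

This law satisfies (1.1). Given $X$ and $Z=z$, the variable $V_z$ is uniform on $(0,1)$, so the observed law is $Q$. By (A.3), $L_z$ equals $\Gamma/s(a_z)$ on $\{U=1-z\}$ and $1/s(a_z)$ on $\{U=z\}$. Hence (1.2) holds, and (A.1) gives $\tau=\tau^*_\Gamma$.

*Dependence on $\Gamma$.* The curve $\mathcal C_\Gamma$ is the graph of $a_0=(1-a_1)/s(a_1)$ over $a_1\in[0,1]$. Also $\theta_z=\min_a\vartheta_z(a)$. So the integrands in (2.1) and (2.3) are built from minima over $[0,1]$ of jointly continuous functions, and are continuous in $\Gamma$. They are bounded by $\Gamma\sum_z\mathbb E[|W|\mid X,Z=z]$, so dominated convergence gives continuity of both bounds.

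The bound $\tau^*_\Gamma$ is nonincreasing because the models are nested. The bound $\tau^-_\Gamma$ is nonincreasing because the equation defining $\theta$ shows that $\theta$ is. ∎

### A.3 Proof of Theorem 2.1

If $\Gamma>\Gamma^*$, Proposition 2.1 gives a null law whose observed law is $Q$. This proves the first claim.

Now let $\mathcal X$ be finite. The definition of $\vartheta$ gives $|\vartheta(a)|\le\Gamma\,\mathbb E_F|W|$. Replacing $F$ by $\hat F$ changes $\vartheta(a)$ by at most
$$\Gamma\int_0^1|\hat F^{-1}-F^{-1}|=\Gamma\int|\hat F-F|.$$

Under the bounds indexed by $M$, each cell $(x,z)$ has probability at least $M^{-2}$ and conditional second moment at most $M^3$. For an empirical distribution based on $m\ge2$ observations from a cell,
$$\mathbb E\int|\hat F-F|\le\int\min\Big\{\sqrt{F(1-F)/m},\ 2F(1-F)\Big\}=O(m^{-1/2}\log m).$$
The last step uses $F(t)(1-F(t))\le\min(1,M^3/t^2)$ and splits the integral at $|t|=\sqrt m$.

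The cell frequencies and the sample mean of $W$ have errors $O_P(n^{-1/2})$. Therefore $\hat\tau^*_\Gamma-\tau^*_\Gamma=O_P(n^{-1/2}\log n)$, uniformly for fixed $M$.

Under the null, $\tau^*_\Gamma\le\tau\le0$, so the size tends to zero. Under $Q$, the power tends to one if $\tau^*_\Gamma>0$ and to zero otherwise. ∎

### A.4 Proof of Theorem 2.2

By (2.2), $\tau^*_\Gamma\ge\tau^-_\Gamma$, so $\Gamma^*\ge\tilde\Gamma$.

For the upper bound, consider the weight
$$L=\frac{\Gamma\,1\{W\le\theta\}+1\{W>\theta\}}{\nu}.$$
It has mean one, lies in $[1/\Gamma,\Gamma]$, and satisfies $\mathbb E[WL]=\theta$. Apply Lemma 2.1 with parameter $\Gamma^2$ and $a=1/(1+\Gamma)$, for which $s(a)=\Gamma$. It shows that $\vartheta(a)$ at parameter $\Gamma^2$ is at most $\theta$ at parameter $\Gamma$. Since $(a,a)\in\mathcal C_{\Gamma^2}$, we obtain $\tau^*_{\Gamma^2}\le\tau^-_\Gamma$. Hence $\Gamma^*\le\tilde\Gamma^2$.

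For sharpness, take $e_1=1/2$ and let $W+c$ be Bernoulli$(\epsilon)$ in both arms, for a constant $c$. Then
$$\tau^-_\Gamma=\epsilon-2c+\frac{\epsilon}{\epsilon+\Gamma(1-\epsilon)}.$$
Choose $c$ so that this vanishes at $\Gamma=G$, which makes $\tilde\Gamma=G$.

We have $\vartheta_z(a)+c\ge\epsilon/s(a)$. The arithmetic–geometric mean inequality and $s(a_0)s(a_1)=\Gamma$ then give
$$\tau^*_\Gamma\ge\epsilon-2c+\epsilon/\sqrt\Gamma.$$
Thus $\Gamma^*\ge\{\epsilon+G(1-\epsilon)\}^2$, which tends to $G^2$ as $\epsilon\to0$. Adding $1/2$ to both potential outcomes changes neither bound and gives $Y(0)\overset d=1-Y(1)$. ∎

### A.5 Proof of Theorem 2.3

Write $\Gamma=\tilde\Gamma$.

*(a)* By continuity, $\tau^-_\Gamma=0$, and $\Gamma^*=\tilde\Gamma$ holds exactly when $\tau^*_\Gamma=\tau^-_\Gamma$. If $F$ has no atom at $\theta$, then (2.2) vanishes only at $a=F(\theta)$. So equality holds exactly when
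$$\big(F_0(\theta_0),F_1(\theta_1)\big)\in\mathcal C_\Gamma\quad\text{almost surely}. \tag{A.4}$$
This is the condition $\nu_0\nu_1=\Gamma$.

*(b)* Here
$$\theta_1=\frac{p_1}{p_1+\Gamma(1-p_1)},\qquad\theta_0=-\frac{\Gamma p_0}{\Gamma p_0+1-p_0}.$$
These points are not atoms, and $F_1(\theta_1)=1-p_1$ and $F_0(\theta_0)=p_0$. So (A.4) says that the odds ratio equals $\tilde\Gamma$ almost surely.

Conversely, suppose the odds ratio is a constant $\omega$. Then $\omega>1$, because $\tilde\Gamma>1$. The two expressions above decrease strictly in the parameter, and at parameter $\omega$ they equal $p_0$ and $-p_1$. These values make (2.1) vanish. Hence $\tilde\Gamma=\omega$ and (A.4) holds.

*(c)* Let $f$ and $q$ be the density and quantile function of $\xi$, and put $I=f\circ q=1/q'$. The function $I$ is positive on $(0,1)$. It is concave because $I'=(\log f)'\circ q$ almost everywhere. Define
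$$A(p)=\int_0^p\frac{2u}{p^2}\,\frac{du}{I(u)},\qquad B(p)=\int_p^1\frac{2(1-u)}{(1-p)^2}\,\frac{du}{I(u)},\qquad H=\frac BA.$$
Fubini's theorem gives
$$\mathbb E(\xi-q(p))_-=\tfrac12p^2A(p),\qquad\mathbb E(\xi-q(p))_+=\tfrac12(1-p)^2B(p).$$

Put $a_z=F_z(\theta_z)$. Each $\theta_z$ is below the mean of $F_z$, so $a_1<P(\xi\le\mathbb E\xi)<1-a_0$. The equations defining $\theta_1$ and $\theta_0$ become
$$\Gamma=\Big(\frac{1-a_1}{a_1}\Big)^2H(a_1),\qquad\Gamma=\Big(\frac{1-a_0}{a_0}\Big)^2\frac1{H(1-a_0)}.$$
Multiplying them shows that (A.4) is equivalent to $H(a_1)=H(1-a_0)$. This holds for uniform $\xi$, because then $H\equiv1$.

It remains to show that $H$ is strictly increasing otherwise. Differentiation gives
$$(\log H)'(p)=\frac{2}{p(1-p)I(p)}\left[I(p)-\frac{1-p}{A(p)}-\frac{p}{B(p)}\right].$$
Let $V$ have density $2u/p^2$ on $(0,p)$, and let $V'$ have density $2(1-u)/(1-p)^2$ on $(p,1)$. Their means are $2p/3$ and $(1+2p)/3$, so $(1-p)\mathbb EV+p\,\mathbb EV'=p$. Two applications of Jensen's inequality give
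$$\frac{1-p}{A(p)}+\frac p{B(p)}\le(1-p)\,\mathbb EI(V)+p\,\mathbb EI(V')\le I(p).$$
The first inequality is strict unless $I$ is constant on both $(0,p)$ and $(p,1)$. By continuity of $I$, that would make $\xi$ uniform. ∎

## B Proofs for Gaussian outcomes

Let $D(r)=\phi(r)/\{\Phi(r)\bar\Phi(r)\}$.

**Lemma B.1.** *For all $r$, we have $D(r)\ge D(0)$ and $(\log D)''(r)\le2D(0)\phi(r)$.*

**Proof.** By symmetry, take $r\ge0$. The square $[-r,r]^2$ contains the disc of radius $r$. Comparing their Gaussian measures gives $(2\Phi(r)-1)^2\ge1-\exp(-r^2/2)$. This says $4\Phi\bar\Phi\le\exp(-r^2/2)$, which is the first claim.

For the second claim, note that $2D(0)=8\phi(0)>3.19$. Put $\lambda=\phi/\bar\Phi$. Differentiation gives $(\log D)''=\phi k-V$, where
$$k=\frac{r+\phi/\Phi}{\Phi},\qquad V=1+r\lambda-\lambda^2=\operatorname{Var}(N\mid N>r).$$

On the intervals $[0,3/4]$, $[3/4,2]$ and $[2,\infty)$, we have respectively $\Phi\ge0.5,\ 0.77,\ 0.977$ and $\phi\le0.4,\ 0.31,\ 0.054$. These bounds give
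$$k(r)\le3.13+1.03\,(r-3)_+.$$
This settles $r\le3$.

For $r=3+u$ with $u>0$, it suffices to show $1.03\,u\,\phi(r)\le V$. The density of $N$ given $N>r$ is at most $\lambda$, so $V\ge1/(12\lambda^2)$. The Mills ratio bound gives $\lambda\le r+1/r\le\frac{10}3\exp(0.3u)$. Also $\phi(r)\le0.0045\exp(-3u)$. Therefore
$$12\lambda^2\cdot1.03\,u\,\phi(r)\le0.62\,u\exp(-2.4u)<1.\qquad∎$$

**Proof of Theorem 3.1.** The strict inequality follows from Theorem 2.3(c).

*Step 1: reduction to one variable.* Write $a_z=\bar\Phi(r_z)$. Then $\vartheta_z(a_z)=\delta/2-(\Gamma-1)\phi(r_z)/s(a_z)$. By (A.3), on $\mathcal C_\Gamma$,
$$1-a_0-a_1=(\Gamma-1)\,a_z(1-a_z)/s(a_z),\qquad z=0,1.$$
It follows that
$$\tau^*_\Gamma=\delta-\max_{\mathcal C_\Gamma}\,(1-a_0-a_1)\{pD(r_0)+(1-p)D(r_1)\}, \tag{B.1}$$
where the two endpoints of the curve contribute zero.

Let $\ell=\log(\Phi/\bar\Phi)$ and $h=\frac12\log\Gamma$. The interior of $\mathcal C_\Gamma$ is parametrized by $\ell(r_0)=h+t$ and $\ell(r_1)=h-t$ for $t\in\mathbb R$. In these coordinates,
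$$1-a_0-a_1=\frac{\sinh h}{\cosh h+\cosh t}=\frac{\tanh(h/2)}{\rho},\qquad\rho=\frac{\cosh h+\cosh t}{\cosh h+1}\ge1. \tag{B.2}$$

*Step 2: equal allocation.* Put $\Delta=D\circ\ell^{-1}$. Since $\ell'=D$, Lemma B.1 gives, at $u=\ell(r)$,
$$\Delta''(u)=\frac{(\log D)''(r)}{D(r)}\le2D(0)\,\Phi(r)\bar\Phi(r)=2D(0)\,\frac{d^2}{du^2}\log\cosh\frac u2.$$
So $\Delta(u)-2D(0)\log\cosh(u/2)$ is concave. Using $D(0)\le\Delta(h)$ and $1+\log\rho\le\rho$, we obtain
$$\frac{\Delta(h+t)+\Delta(h-t)}2\le\Delta(h)+D(0)\log\rho\le\rho\,\Delta(h).$$

By (B.2), the maximum in (B.1) for $p=1/2$ is therefore attained at $t=0$. With $r=\ell^{-1}(h)$, it equals
$$(2\Phi(r)-1)D(r)=\frac{\phi(r)}{\bar\Phi(r)}-\frac{\phi(r)}{\Phi(r)}.$$
This increases strictly from $0$ to $\infty$ on $r\ge0$, which proves (3.2).

The expansion $\phi(r)/\bar\Phi(r)=r+1/r+O(r^{-3})$ gives $r^2=\delta^2-2+o(1)$. Hence
$$\Gamma^*\sim2\pi r^2\exp(r^2)\sim2\pi\delta^2\exp(\delta^2-2).$$

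*Step 3: general allocation.* Let $\kappa=p^2+(1-p)^2$. We use Theorem 4.1, whose proof does not depend on this step, with $v=\kappa$. Applied to the minimizing law of Proposition 2.1, it gives $\tau^*_\Gamma>0$ whenever $J_\Gamma<\delta^2/(2\kappa)$. Since $J_\Gamma<\log\Gamma$, we get $\log\Gamma^*\ge\delta^2/(2\kappa)$.

For the reverse bound, take $r_0=p\delta/\kappa$, $r_1=(1-p)\delta/\kappa$ and
$$\log\Gamma=\ell(r_0)+\ell(r_1)=\frac{\delta^2}{2\kappa}+O(\log\delta).$$
We have $pr_0+(1-p)r_1=\delta$ and $D(r)\ge r+1/(2r)$ for large $r$. Also $a_0+a_1$ is exponentially small in $\delta^2$. So (B.1) is negative for large $\delta$, and $\Gamma^*\le\Gamma$. Combining the two bounds with (3.1) proves (3.3). ∎

## C Proofs for results with continuous covariates

### C.1 Proof of Proposition 4.1

The density bound gives $|F^{-1}(v)-\theta|\ge|v-F(\theta)|/R$. Write $s=s(a)$, so that $s-\nu=(\Gamma-1)(a-F(\theta))$. Then (2.2) yields
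$$\vartheta(a)-\theta\ge\frac{(s-\nu)^2}{2R(\Gamma-1)s}\ge\frac{\log^2(s/\nu)}{2R(\Gamma-1)}.$$
The second step uses $\nu\ge1$ and $|s-\nu|\ge\sqrt{s\nu}\,|\log(s/\nu)|$.

Put $y_z=\log\{s(a_z)/\nu_z\}$. On $\mathcal C_\Gamma$ we have $y_0+y_1=\log\{\Gamma/(\nu_0\nu_1)\}$. The Cauchy–Schwarz inequality gives
$$e_1y_0^2+e_0y_1^2\ge e_0e_1(y_0+y_1)^2.$$
Subtracting (2.1) from (2.3) completes the proof. ∎

### C.2 Proof of Theorem 4.1

*(a)* Condition on $X=x$, and take $L_z$ and $a_z$ as in (A.2). Let $K_z=\mathbb E[L_z\log L_z\mid x,Z=z]$. Then
$$K_0+K_1=\mathbb E[(L_1-1)\log L_1\mid x,Z=1].$$
The function $(l-1)\log l$ is convex. Among variables with mean one and values in $[1/s(a_1),\Gamma/s(a_1)]$, its expectation is therefore largest for the one supported on the endpoints. By (A.3), that largest value is $(1-a_0-a_1)\log\Gamma$. By (B.2),
$$K_0+K_1\le J_\Gamma. \tag{C.1}$$

Next, $g(t)=\max_{0\le l\le\Gamma}\{lt-l\log l+l-1\}$. Substitute $l=L_z$ and $t=e_{1-z}(b_z-W)/\eta$, and take expectations given $Z=z$. This gives
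$$e_{1-z}\,\mathbb E[WL_z\mid x,Z=z]\ge e_{1-z}b_z-\eta\,\mathbb E[g(t)\mid x,Z=z]-\eta K_z.$$
Sum over $z$, apply (C.1), and average over $X$. By (A.1), the result is $\tau\ge\mathbb ET$.

The function $g$ is $\Gamma$-Lipschitz and $g(0)=0$. Hence $|T|\le C(1+|W|)$, where $C$ depends only on $\Gamma$, $M$ and the bounds on $b_z$ and $\eta$. Chebyshev's inequality bounds the size by $O(n^{-3/5})$, uniformly over the null laws.

*(b)* We have $g(t)\le\exp(t)-1$ for all $t$. The choice of $b_z$ makes $\mathbb E[\exp(t)\mid x,Z=z]=1$. Therefore
$$\mathbb E[T\mid X]\ge m_0+m_1-\frac v{2\eta}-\eta J_\Gamma=m_0+m_1-\sqrt{2J_\Gamma v}.$$
The mean of the right side is positive under the stated condition. The law of large numbers then gives consistency. ∎

### C.3 Proof of Theorem 4.2

Theorem 4.1 applies with $v=1/2$ and $\tau_Q=\delta$. It gives a valid and consistent test whenever $J_\Gamma<\delta^2$. Since $J_\Gamma$ is continuous and $J_\Gamma<\log\Gamma$, this proves the lower bound.

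For the upper bound, put $r=\delta+9\phi(\delta/2)$ and fix $\Gamma>\exp(r^2)$. We construct a population of finitely many types, each of which divides the allowed bias differently between the arms. We then hide the types in $X$.

*Step 1: treatment and confounder.* Let $N$ be independent of $Z\sim\text{Bernoulli}(1/2)$, and write $N_1=N$ and $N_0=-N$. On $\{|N|\ge r/2\}$, give $U$ a fixed value $*$. On $\{|N|<r/2\}$, put
$$s_z=\exp(r^2/2-rN_z),\qquad a_z=\frac{s_z-1}{\exp(r^2)-1}\in(0,1),$$
and draw $U\in\{0,1\}$ with $P(U=1-z\mid N,Z=z)=a_z$.

Since $s_0s_1=\exp(r^2)$, the identities (A.3) apply with this parameter. They give $1-a_0=s_0a_1$ and $1-a_1=s_1a_0$. Therefore
$$a_z\le1/s_{1-z}=\exp(-r^2/2-rN_z). \tag{C.2}$$
They also show that, on $\{|N|<r/2\}$, the log odds of treatment given $(N,U)$ are
$$-rN+r^2(U-1/2). \tag{C.3}$$

*Step 2: outcomes.* Set $W(z)=\delta/2-\xi_z$, where $\xi_z=r+N_z$ on the event $A_z=\{U=1-z\}$. Given $Z=z$, this event contributes a subdensity $f$ for $\xi_z$ that is supported on $(r/2,3r/2)$. By (C.2),
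$$f(r+y)\le\phi(y)\exp(-r^2/2-ry)=\phi(r+y).$$
Off $A_z$, draw $\xi_z$ independently from the density proportional to $\phi-f$.

Then $\xi_z$ is standard normal given $Z=z$, so $(Z,Y)$ has law $Q_{\delta,1/2}$. The potential outcomes are independent of $Z$ given $(N,U)$.

*Step 3: the ATE is negative.* The density proportional to $\phi-f$ has mean at least $-\phi(r/2)/\Phi(r/2)\ge-2\phi(r/2)$. By (C.2), we also have $\mathbb E[a_{1-z};\,|N|<r/2]\le\bar\Phi(r/2)$. Hence
$$\begin{aligned}\mathbb E[\xi_z1_{A_z}\mid Z=1-z]&=\mathbb E\big[(r+N_z)(1-a_{1-z});\,|N|<r/2\big]\\&\ge r\{1-2\bar\Phi(r/2)\}-\tfrac32r\,\bar\Phi(r/2)\\&\ge r-7\phi(r/2),\end{aligned}$$
where the last step uses $r\bar\Phi(r/2)\le2\phi(r/2)$. Adding the contribution from the complement of $A_z$ gives $\mathbb E[\xi_z\mid Z=1-z]\ge r-9\phi(r/2)$. Since $r>\delta$,
$$\tau=\delta-\tfrac12\sum_z\mathbb E[\xi_z\mid Z=1-z]\le\delta-r+9\phi(r/2)<0.$$

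*Step 4: finitely many types.* Partition $(-r/2,r/2)$ into finitely many intervals of positive length at most $(\log\Gamma-r^2)/r$. Let the type $V$ record which interval contains $N$, with one further type for $|N|\ge r/2$.

By (C.3), the law given any type has $\Gamma$-selection bias with confounder $(N,U)$. Its treatment probability is $1/2$. Its observed outcome densities are at most $1/\min_jP(V=j)$ times the Gaussian ones.

*Step 5: hiding the types.* Divide $[0,1]$ into $k$ equal cells and label them with independent copies $V_1,\dots,V_k$ of $V$. Given the labels, let $X$ be uniform. For $X$ in cell $j$, draw the remaining variables from their law given $V=V_j$.

By Step 4, every such law meets all the conditions of the restricted null except possibly $\tau\le0$. It does so with one $M$ that depends on neither $k$ nor the labels. Its ATE is an average of $k$ independent bounded variables, whose common mean is negative by Step 3. So the probability $\pi_k$ that this ATE is positive tends to zero.

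The covariates $X_1,\dots,X_n$ fall in distinct cells with probability at least $1-n^2/k$. On that event, the sample averaged over the labels has the same law as under the alternative $Q$. For any test, therefore,
$$Q(t_n=1)\le\sup_PP(t_n=1)+\pi_k+n^2/k,$$
where the supremum is over the restricted class $H_0(\Gamma,M)$. Letting $k\to\infty$ shows that the power is at most the size, for every $n$. Hence a valid test has limiting power at most $\alpha$, and $\Gamma^\dagger\le\exp(r^2)$.

Finally, $r^2-\delta^2\to0$ as $\delta\to\infty$, so $\Gamma^\dagger\sim\exp(\delta^2)$. ∎
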